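# A short proof of the Stein phenomenon under divergence loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Mergel and Datta [Estimation, prediction and the Stein phenomenon under divergence loss, J. Multivariate Anal. 99 (2008) 1941–1961] proved that, in three or more dimensions, the Baranchik estimators of a normal mean and the associated predictive densities dominate the usual rules under divergence loss. Their proof develops the risk into a Poisson mixture and bounds every term. We prove the same theorem, under the same hypotheses, by completing one square and applying $1+z\le e^z$ to a Jacobian. The risk is never evaluated, and no series or special function is needed. Their series formula, its termwise bound and their results on shrinkage towards a subspace are recovered as well.

*AMS subject classifications:* 62C15; 62C20

*Keywords:* Baranchik class; Change of variables; Divergence loss; James–Stein estimator; Predictive density

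## 1. Introduction

Let $X\sim N(\theta,\sigma_x^2I_p)$, with $\sigma_x^2$ known. Stein [16] showed that $X$ is an inadmissible estimator of $\theta$ under squared error loss when $p\ge3$, and James and Stein [10] exhibited a better one. Baranchik [2] extended their result to the class

$$
\delta^\tau(X)=\Big(1-\frac{\tau(S)}{S}\Big)X,\qquad S=\|X\|^2/\sigma_x^2,
$$

where $\tau$ is nondecreasing and lies between $0$ and $2(p-2)$. Komaki [11] and George, Liang and Xu [6] found a parallel phenomenon for predicting an independent $Y\sim N(\theta,\sigma_y^2I_p)$ under Kullback–Leibler (KL) loss.

Both problems can be posed under the divergence of Amari [1] and Cressie and Read [5],

$$
D_\beta(f_1,f_2)=\frac{1-\int f_1^{1-\beta}(y)f_2^{\beta}(y)\,dy}{\beta(1-\beta)},\qquad 0<\beta<1 .
$$

Its limits as $\beta\to0$ and $\beta\to1$ are the two KL divergences. For a rule $\delta=\delta(X)$, the estimation loss is

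$$
D_\beta\big(N(\theta,\sigma_x^2I_p),\,N(\delta,\sigma_x^2I_p)\big), \tag{1.1}
$$

and the prediction loss is

$$
D_\beta\big(N(\theta,\sigma_y^2I_p),\,N(\delta,\{(1-\beta)\sigma_x^2+\sigma_y^2\}I_p)\big). \tag{1.2}
$$

In each case $\delta=X$ gives the Bayes rule under the uniform prior.

The main result of Ghosh, Mergel and Datta [9, Theorems 5.1 and 5.2] is that $\delta^\tau$ dominates $X$ under both losses, for every $\beta$, with Baranchik's constant $2(p-2)$ unchanged. Their proof has two stages. The first expresses the risk as a Poisson mixture of integrals $I_b(r)$, by means of a rotation, a power series, several substitutions, the duplication formula and a beta integral. The second proves that $I_b(r)>1$ for every $r$.

Later papers treat an unknown covariance matrix [8], hierarchical Bayes predictors [7], variance expansion [14] and the harmonic prior [15]. Kubokawa, Marchand and Strawderman [12, Lemma 3.2] gave a short reduction to squared error loss, based on the concavity technique of Brandwein and Strawderman [3]. In the notation of Section 3, however, it yields the constant $2(p-2)/(2b+1)$, and so does not recover the theorem. We know of no earlier proof of the full result that is simpler than the original one.

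The purpose of this paper is to give such a proof. Section 2 contains two elementary lemmas, and Section 3 deduces the dominance theorem from them. Section 4 treats Lindley's estimator and shrinkage towards a regression surface, and Section 5 is a summary. The Appendix recovers the statements of [9] about $I_b(r)$. Nothing in the dominance proof depends on it.

One ingredient is due to [9]. The substitution $q(t)$ in their Lemma A.1 is, up to a constant factor, the squared length of the map $x\mapsto(1-u)x$ used below, and they too use the bound $1-z\le e^{-z}$. Our observation is that this map already appears in $\mathbb R^p$ when the square in the risk integral is completed. The resulting inequality holds for every continuous density, spherically symmetric or not, so the whole first stage of their proof can be dropped. Bounding a Jacobian by the exponential of a trace is also familiar from mass transport; see Cordero-Erausquin [4].

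## 2. Two preliminary results

Throughout, $p\ge3$. We use the standard identity

$$
A\|z\|^2+B\|z-g\|^2=(A+B)\Big\|z-\frac{B}{A+B}\,g\Big\|^2+\frac{AB}{A+B}\|g\|^2, \tag{2.1}
$$

valid for $A,B>0$ and $z,g\in\mathbb R^p$. It first gives the well-known form of the loss.

**Lemma 2.1.** *Each of the losses (1.1) and (1.2) equals*

$$
\frac{1-K\exp\{-b\|\delta-\theta\|^2/\sigma_x^2\}}{\beta(1-\beta)}
$$

*for some constants $K>0$ and $b>0$ that depend on neither $\delta$ nor $\theta$.*

**Proof of Lemma 2.1.** For $v,w>0$, apply (2.1) with $A=(1-\beta)/v$, $B=\beta/w$, $z=y-\theta$ and $g=\delta-\theta$. This gives

$$
\int N^{1-\beta}(y|\theta,vI_p)\,N^{\beta}(y|\delta,wI_p)\,dy
=\{v^{1-\beta}w^\beta(A+B)\}^{-p/2}\exp\Big\{-\frac{AB\,\|\delta-\theta\|^2}{2(A+B)}\Big\}.\qquad\square
$$

The second lemma is a change of variables along rays. The map involved need not be one-to-one.

**Lemma 2.2.** *Let $\kappa:(0,\infty)\to[0,\infty)$ be bounded, differentiable and nondecreasing, and write $u=\kappa(\|x\|^2)/\|x\|^2$. Then every continuous pdf $f$ on $\mathbb R^p$ satisfies*

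$$
\int f\big((1-u)x\big)\,e^{-(p-2)u}\,dx\ge1 .
$$

**Proof of Lemma 2.2.** Fix a unit vector $\omega$ and let $x=\rho\omega$ with $\rho>0$. Then $(1-u)x=h(\rho)\omega$, where $h(\rho)=\rho-\kappa(\rho^2)/\rho$. Write $t_+=\max(t,0)$. Since $1+z\le e^z$ and $\kappa'\ge0$,

$$
h(\rho)_+=\rho(1-u)_+\le\rho e^{-u},\qquad h'(\rho)=1+u-2\kappa'(\rho^2)\le e^{u}. \tag{2.2}
$$

Define $F(t)=\int_0^t f(s\omega)\,s_+^{p-1}\,ds$ for real $t$. By (2.2),

$$
\frac{d}{d\rho}F(h(\rho))=f(h\omega)\,h_+^{p-1}\,h'\le f(h\omega)\,e^{-(p-2)u}\rho^{p-1}.
$$

The right side is continuous in $\rho$. Hence, by the mean value theorem,

$$
F(h(M))-F(h(\varepsilon))\le\int_\varepsilon^M f(h\omega)\,e^{-(p-2)u}\rho^{p-1}\,d\rho,\qquad 0<\varepsilon<M .
$$

As $\varepsilon\to0$ we have $0\le F(h(\varepsilon))\le F(\varepsilon)\to0$. As $M\to\infty$ we have $h(M)\to\infty$, because $\kappa$ is bounded. Therefore

$$
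\int_0^\infty f(s\omega)\,s^{p-1}\,ds\le\int_0^\infty f(h\omega)\,e^{-(p-2)u}\rho^{p-1}\,d\rho .
$$

Integrating over $\omega$ in the unit sphere proves the lemma. $\square$

## 3. Dominance results for $p\ge3$

The hypotheses of the following theorem are exactly those of [9, Theorem 5.2].

**Theorem 3.1.** *Let $p\ge3$, and assume that*

*(i) $0<\tau(t)<2(p-2)$ for all $t>0$;*

*(ii) $\tau$ is differentiable and nondecreasing.*

*Then, for every $b>0$ and every $\theta\in\mathbb R^p$,*

$$
E_\theta\exp\Big\{-\frac{b}{\sigma_x^2}\|\delta^\tau(X)-\theta\|^2\Big\}>(2b+1)^{-p/2}
=E_\theta\exp\Big\{-\frac{b}{\sigma_x^2}\|X-\theta\|^2\Big\}. \tag{3.1}
$$

*Consequently, under each of the losses (1.1) and (1.2), $\delta^\tau$ has strictly smaller risk than $X$ at every $\theta$.*

**Proof of Theorem 3.1.** By rescaling we may take $\sigma_x=1$. The equality in (3.1) is the Laplace transform of $\chi_p^2$. For the inequality, write

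$$
\tau=\tau(\|x\|^2),\qquad a=\frac{2b}{2b+1},\qquad u=\frac{a\tau}{\|x\|^2}.
$$

Identity (2.1) with $A=1$, $B=2b$, $z=x-\theta$ and $g=\tau x/\|x\|^2$ reads

$$
\|x-\theta\|^2+2b\|\delta^\tau(x)-\theta\|^2=(2b+1)\|(1-u)x-\theta\|^2+u\tau .
$$

Thus, if $f$ denotes the $N(\theta,(2b+1)^{-1}I_p)$ pdf,

$$
\begin{aligned}
(2b+1)^{p/2}\,E_\theta\, e^{-b\|\delta^\tau(X)-\theta\|^2}
&=\int f\big((1-u)x\big)\,e^{-u\tau/2}\,dx\\
&>\int f\big((1-u)x\big)\,e^{-(p-2)u}\,dx\ \ge\ 1 .
\end{aligned}\tag{3.2}
$$

The first inequality follows from (i), and the second is Lemma 2.2 with $\kappa=a\tau$. This proves (3.1). The statement about risks follows from Lemma 2.1. $\square$

The dominance proof is now complete. In [9] the result is formulated through a series, and the bound on each of its terms is formally stronger than (3.1). That formulation follows by using other densities $f$ in Lemma 2.2.

**Theorem 3.2.** *Assume (i) and (ii). For $b>0$ and $r=0,1,\dots$, put $\tau_0(t)=\tau(2t/(2b+1))$ and*

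$$
I_b(r)=\int_0^\infty\Big(1-\frac{b\tau_0(t)}{t}\Big)^{2r}\frac{t^{r+p/2-1}}{\Gamma(r+p/2)}
\exp\Big\{-t-\frac{b(b+\frac12)\tau_0^2(t)}{t}+2b\tau_0(t)\Big\}\,dt .
$$

*Then $I_b(r)>1$ for all $r$. Moreover, with $\phi=(b+\frac12)\|\theta\|^2/\sigma_x^2$, the left side of (3.1) equals*

$$
(2b+1)^{-p/2}\sum_{r=0}^\infty e^{-\phi}\frac{\phi^r}{r!}\,I_b(r).
$$

The proof is in the Appendix. In the remarks below, $\sigma_x=1$, and $a$ and $f$ are as in the proof of Theorem 3.1.

**Remark 1.** Strict dominance persists at the KL endpoints. Put

$$
L=\|\delta^\tau(X)-\theta\|^2,\qquad G=\frac{\tau(S)\{2(p-2)-\tau(S)\}}{S}>0,\qquad W_b=L+\frac{G}{2b+1}.
$$

The last inequality in (3.2) says that $E_\theta e^{-bW_b}\ge(2b+1)^{-p/2}$. Applying Fatou's lemma to $(1-e^{-bW_b})/b$ as $b\to0$ gives $E_\theta(L+G)\le p$, so $E_\theta L<p$. This suffices, since the limits of (1.1) and (1.2) at $\beta=0$ and $\beta=1$ are increasing affine functions of squared error.

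**Remark 2.** For positive, bounded and differentiable $\tau$, conditions (i) and (ii) in Theorem 3.1 may be replaced by Stein's [17] differential inequality

$$
\tau(t)\{\tau(t)-2(p-2)\}\le4t\,\tau'(t),\qquad t>0 .
$$

Indeed, take $\kappa=a\tau$ and keep the derivative term in (2.2). Then $h_+<\rho e^{-u}$ and $h'\le e^{u-2a\tau'}$, so

$$
h_+^{p-1}h'<\rho^{p-1}e^{-(p-2)u-2a\tau'}\le\rho^{p-1}e^{-u\tau/2}.
$$

Integration along rays, as in Lemma 2.2, shows that the first integral in (3.2) exceeds $1$. In particular, the boundary choice $\tau\equiv2(p-2)$ strictly dominates $X$ for $0<\beta<1$.

**Remark 3.** The method also applies without spherical symmetry. Let $m=e^\psi$ be the marginal density of $X$ under a possibly improper prior, and suppose that $m$ is finite everywhere and nonconstant. Assume Stein's [17] condition that $\sqrt m$ is superharmonic, that is, $2\Delta\psi+\|\nabla\psi\|^2\le0$. For the posterior mean $\delta(x)=x+\nabla\psi(x)$, identity (2.1) gives

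$$
(2b+1)^{p/2}E_\theta\,e^{-b\|\delta(X)-\theta\|^2}=\int f(x+a\nabla\psi)\,e^{-a\|\nabla\psi\|^2/2}\,dx .
$$

Let $H$ be the Hessian of $\psi$. Since $I_p+H$ is the posterior covariance matrix, $I_p+aH\ge(1-a)I_p$. Hence $x\mapsto x+a\nabla\psi$ is the gradient of a smooth strongly convex function, and so is a diffeomorphism of $\mathbb R^p$. Applying $1+z\le e^z$ to the eigenvalues of $aH$, we get

$$
\det(I_p+aH)\le e^{a\Delta\psi}\le e^{-a\|\nabla\psi\|^2/2}.
$$

The first inequality is strict wherever $\nabla\psi\ne0$, because $\Delta\psi<0$ there. The integral therefore exceeds $\int f=1$, and $\delta$ dominates $X$ under (1.1) and (1.2).

## 4. Lindley's estimator and regression

Lindley [13] proposed shrinking the coordinates of $X$ towards their average. More generally, let $P$ be the orthogonal projection onto a $d$-dimensional subspace of $\mathbb R^p$, and put

$$
\delta_P^\tau(X)=X-\frac{\tau(R)}{R}(X-PX),\qquad R=\|X-PX\|^2/\sigma_x^2 .
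$$

Taking the subspace of constant vectors in the next result gives [9, Theorem 6.1]. Taking the column space of a design matrix gives [9, Theorem 6.2].

**Theorem 4.1.** *Let $p\ge d+3$, and assume that*

*(i) $0<\tau(t)<2(p-d-2)$ for all $t>0$;*

*(ii) $\tau$ is differentiable and nondecreasing.*

*Then, under each of the losses (1.1) and (1.2), $\delta_P^\tau$ has strictly smaller risk than $X$ at every $\theta$.*

**Proof of Theorem 4.1.** Choose a $(p-d)\times p$ matrix $C$ with orthonormal rows such that $C^TC=I_p-P$. Then $Z=CX\sim N(C\theta,\sigma_x^2I_{p-d})$ is independent of $PX$, and

$$
\|\delta_P^\tau(X)-\theta\|^2=\|P(X-\theta)\|^2+\|\delta^\tau(Z)-C\theta\|^2 .
$$

The first term is distributed as $\sigma_x^2\chi_d^2$. By independence and (3.1) in dimension $p-d$,

$$
E_\theta\exp\{-b\|\delta_P^\tau(X)-\theta\|^2/\sigma_x^2\}>(2b+1)^{-d/2}(2b+1)^{-(p-d)/2}=(2b+1)^{-p/2}.
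$$

Lemma 2.1 completes the proof. $\square$

## 5. Summary and conclusion

The dominance theorem of Ghosh, Mergel and Datta follows from identity (2.1) and the two bounds in (2.2). The proof also shows why Baranchik's constant does not depend on the loss. Where $u<1$, the map $x\mapsto(1-u)x$ scales each of the $p-1$ tangential directions by a factor at most $e^{-u}$, and the radial direction by a factor at most $e^{u}$. Its Jacobian is therefore at most $e^{-(p-2)u}$, while completing the square produces the weight $e^{-u\tau/2}$. The loss enters only through $u$, which cancels when the two exponents are compared, leaving the condition $\tau<2(p-2)$.

## Appendix

**Proof of Theorem 3.2.** Take $\sigma_x=1$, put $c=2b+1$, and keep $\tau$, $u$ and $f$ from the proof of Theorem 3.1. For a continuous pdf $k$, define

$$
\Lambda(k)=\int k\big((1-u)x\big)\,e^{-u\tau/2}\,dx .
$$

Let

$$
k_r(y)=\Big(\frac{c}{2\pi}\Big)^{p/2}\frac{\Gamma(p/2)}{\Gamma(r+p/2)}\Big(\frac{c\|y\|^2}{2}\Big)^{r}e^{-c\|y\|^2/2}.
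$$

This is the spherically symmetric pdf under which $c\|y\|^2\sim\chi^2_{p+2r}$. With $t=c\|x\|^2/2$ we have $\tau=\tau_0(t)$ and $u=b\tau_0(t)/t$. Polar coordinates then give

$$
\Lambda(k_r)=\frac1{\Gamma(r+p/2)}\int_0^\infty\{t(1-u)^2\}^r\,e^{-t(1-u)^2-u\tau/2}\,t^{p/2-1}\,dt=I_b(r).
$$

This integral is finite, since $k_r$ is bounded and $u\to0$ as $t\to\infty$. Condition (i) and Lemma 2.2 give $\Lambda(k_r)>1$, exactly as in (3.2).

Next, $u$ and $\tau$ depend on $x$ only through $\|x\|$. Hence $\Lambda(f)=\Lambda(\bar f)$, where $\bar f$ is the average of $f$ over all rotations. Under the spherically symmetric pdf $\bar f$, the variable $c\|y\|^2$ is noncentral chi-square with $p$ degrees of freedom and noncentrality $c\|\theta\|^2=2\phi$. This law is the Poisson$(\phi)$ mixture of the laws $\chi^2_{p+2r}$, so

$$
\bar f=\sum_{r=0}^\infty e^{-\phi}\frac{\phi^r}{r!}\,k_r .
$$

The equality holds everywhere because both sides are continuous. Applying $\Lambda$ term by term and using the first line of (3.2) proves the series formula. $\square$
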